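# Minimax Regret for Episodic Control of Unknown Nonlinear Systems with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbances in control are rarely independent or centered, and the dynamics are rarely known. Regret bounds that allow for both difficulties are available for linear systems, whereas rate-optimal bounds for unknown nonlinear systems rely on stochastic noise. We study episodic control of a nonlinear system with $q$ unknown parameters, in which an adversary chooses the disturbances and the possibly nonconvex costs. We propose ReplayExp, which turns any learner for known dynamics into a learner for unknown dynamics. Over $T$ episodes, the additional regret is $O(T^{(s+q)/(2s+q)}\log T)$ for $s$-times differentiable problems and $O(\sqrt T(\log T)^{q/2+1})$ for analytic problems, whatever the number of policies. Both rates are optimal up to one factor of $\log T$, and neither requires the parameter to be identifiable. They follow from a general bound in terms of a star number.

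## 1 Introduction

In nonstochastic control, a learner steers a dynamical system through arbitrary disturbances and is compared with the best policy in hindsight (Agarwal et al., 2019). If the dynamics are known, the learner can recover the disturbances from an observed trajectory and replay them under every other policy. The episodic problem then has full information, and the regret against a class $\Pi$ is $O(\sqrt{T\log|\Pi|})$.

If the dynamics are unknown, a model error cannot be told apart from a disturbance within an episode. Each candidate model explains the trajectory exactly, yet the candidates disagree about what other policies would have achieved. For linear systems, random inputs identify the relevant response (Hazan et al., 2020). For nonlinear systems, the existing $\sqrt T$ guarantees assume stochastic noise, so that the model can be fitted by regression (Kakade et al., 2020; Boffi et al., 2021).

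Two elementary strategies remain valid under adversarial disturbances. Treating the policies as bandit arms gives regret $\widetilde O(\sqrt{|\Pi|T})$. Running one known-dynamics learner at each point of a parameter grid, and treating these learners as arms, gives additional regret $\widetilde O(T^{(q+1)/(q+2)})$. We know of no better bound for smooth nonlinear systems, or even for analytic ones. Algorithms for smooth bandits do not improve the second strategy, because a learner's recommendation can change abruptly with the parameter it is given.

We determine the optimal rate for this problem. Our contributions are the following.

- We propose ReplayExp, a black-box reduction to known dynamics. It uses a new loss estimator, which exploits the smoothness of the replayed cost in the parameter and needs no regularity of the recommendations.
- We show that the additional regret has order $T^{(s+q)/(2s+q)}$ under $s$ derivatives and order $\sqrt T(\log T)^{q/2}$ under analyticity. The upper and lower bounds differ by one factor of $\log T$.
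- For every convex symmetric class of replayed costs, we characterize the additional regret by a star number, up to logarithms of $T$ and of a covering number.

## 2 Model and problem setting

There are $T\ge3$ episodes of $H$ steps each. The state $x_h\in\mathbb R^{d_x}$ responds to the input $u_h\in\mathbb R^{d_u}$ through

$$x_{h+1}=f(\theta^*,x_h,u_h,w_h),\qquad h=1,\dots,H. \tag{1}$$

The map $f$ is known and the parameter $\theta^*\in\Theta=[0,1]^q$ is unknown. We assume that $f(\theta,x,u,\cdot)$ is a bijection of $\mathbb R^{d_x}$, with inverse $g(\theta,x,u,\cdot)$. Additive disturbances are the main example. A policy $\pi\in\Pi$ sets $u_h=\pi_h(x_h)$.

Before episode $t$, the adversary chooses $x_1$, the disturbances $w_1,\dots,w_H$, and a cost $c_t$ that maps trajectories to $[0,1]$. It may use $\theta^*$, the algorithm and all earlier episodes, but not the learner's current random draw. The learner selects a policy $\pi^t$ and then observes its trajectory and $c_t$.

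Let $\ell_t(\pi)$ be the cost that $\pi$ would have incurred with the same initial state and disturbances. The regret is

$$R(T)=\sum_{t=1}^T\ell_t(\pi^t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).$$

Given the observed trajectory, the *replay* of $\pi$ under $\theta$ starts at $\hat x_1=x_1$ and follows

$$\hat w_h=g(\theta,x_h,u_h,x_{h+1}),\qquad \hat x_{h+1}=f\big(\theta,\hat x_h,\pi_h(\hat x_h),\hat w_h\big). \tag{2}$$

Let $L_t(\theta,\pi)$ be its cost. Then $L_t(\theta^*,\cdot)=\ell_t$, whichever policy was played. For other parameters, the replayed cost can be wrong in a way that depends on $\pi^t$.

Call a point *reachable* for one of the maps $f,g,\pi_h,c_t$ if a replay can evaluate that map there. For a constant $B\ge2$, we consider two conditions on these maps.

- **(S$_s$)** For an integer $s\ge1$, they are $s$ times continuously differentiable. At reachable points, their partial derivatives of orders $1,\dots,s$ are at most $B$ in absolute value.
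- **(S$_\omega$)** Around every reachable point, they extend holomorphically to the complex polydisc of radius $1/B$. On this polydisc, each coordinate stays within $B$ of its value at the center.

For example, (S$_\omega$) holds for polynomial, trigonometric and tanh-network dynamics, policies and costs of bounded size and coefficients, with bounded initial states and bounded additive disturbances.

The analysis uses only the following structure. Throughout, $\mathcal F$ is a convex, symmetric class of functions $\Theta\to[-1,1]$ that contains the constant $1$.

**Definition 1.** A *replay problem with class $\mathcal F$* has arbitrary sets $\Theta$ and $\Pi$ and a fixed unknown $\theta^*\in\Theta$. In round $t$, the adversary chooses $\ell_t:\Pi\to[0,1]$ on the basis of the past, and the learner draws $\pi^t$. The learner observes $Y_t\in[0,1]$, whose mean given everything so far is $\ell_t(\pi^t)$. It also observes a function $L_t:\Theta\times\Pi\to[0,1]$ satisfying

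$$L_t(\theta^*,\cdot)=\ell_t,\qquad L_t(\cdot,\pi)\in\mathcal F\quad\text{for all }\pi\in\Pi.$$

Subject to these conditions, $L_t$ may depend arbitrarily on $\pi^t$ and $Y_t$.

We extend $\ell_t$ and $L_t$ linearly to finitely supported distributions on $\Pi$. A *base learner* for $\theta$ is a learner for known dynamics. It maps $L_1(\theta,\cdot),\dots,L_{t-1}(\theta,\cdot)$ to a distribution $p_t^\theta$. We assume that, for some $R_0\ge0$, every $\theta$ and every sequence that can occur satisfy

$$\sum_tL_t(\theta,p_t^\theta)-\inf_\pi\sum_tL_t(\theta,\pi)\le R_0. \tag{3}$$

For finite $\Pi$, exponential weights gives $R_0=\sqrt{(T/2)\log|\Pi|}$.

**Definition 2.** For $\varepsilon\in(0,1]$, an *$\varepsilon$-star* of size $n$ consists of points $\vartheta_1,\dots,\vartheta_n\in\Theta$, not necessarily distinct, and functions $\phi_1,\dots,\phi_n\in\mathcal F$ such that

$$\phi_i(\vartheta_i)=\varepsilon,\qquad \sum_{j\ne i}\phi_i(\vartheta_j)^2\le\varepsilon^2\qquad\text{for all }i.$$

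The *star number* $S(\varepsilon)$ is the supremum of these sizes. Constant functions show that $S(\varepsilon)\ge2$.

Finally, let $\theta_1,\dots,\theta_N$ be a net such that every $\theta\in\Theta$ satisfies $\sup_{\phi\in\mathcal F}|\phi(\theta)-\phi(\theta_i)|\le1/T$ for some $i$. We write $i^*$ for such an index when $\theta=\theta^*$.

### 2.1 Related work

**Control with adversarial disturbances.** For known linear systems, Agarwal et al. (2019) obtained $\widetilde O(\sqrt T)$ regret. Agarwal et al. (2021) treated episodes, and Xu (2026) treated general policy classes. For unknown linear systems along a single trajectory, Hazan et al. (2020) and Simchowitz et al. (2020) obtained $\widetilde O(T^{2/3})$ with convex costs. This improves to $\widetilde O(\sqrt T)$ for strongly convex costs (Simchowitz, 2020) or Gaussian noise (Cassel et al., 2022).

**Unknown nonlinear systems.** The closest episodic result is that of Kakade et al. (2020). They assume Gaussian noise and dynamics that are linear in the parameter, and their $\widetilde O(\sqrt T)$ bound is polynomial in the dimension. Lin et al. (2024) bound a local notion of regret in terms of model prediction errors.

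Replay with inferred disturbances appears in Buesing et al. (2019). Alomar et al. (2023) fit simulators by using the independence of the disturbances from a randomly assigned policy. Liu et al. (2025) and Chen and Rakhlin (2025) develop decision-estimation coefficients for environments with a fixed part and an adversarial part. To our knowledge, these coefficients have not been bounded for (1).

**Estimation in bandit problems.** Centering at the known sampling probabilities to remove an arbitrary confounder comes from semi-parametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). Our estimator also resembles the linear bandit estimator of Dani et al. (2007) and the doubly robust estimator of Dudík et al. (2011). Its weights are those of minimax linear estimation (Donoho, 1994), and its optimistic correction follows Auer et al. (2002).

The star number and its link to disagreement coefficients are due to Hanneke and Yang (2015), with a real-valued version in Foster et al. (2021). The exponent $(s+q)/(2s+q)$ is that of stochastic smooth bandits (Liu et al., 2021). Our lower bounds adapt standard constructions from that setting (Scarlett et al., 2017). The new part is the upper bound.

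## 3 Proposed Algorithm

We run one base learner at each net point and keep a distribution $\mu$ over them. Dropping the round index, let $p^j$ be the recommendation of learner $j$ and put

$$A_{ij}=L(\theta_i,p^j).$$

Row $i^*$ of this matrix contains the true losses up to an error of $1/T$, but we do not know $i^*$. The rows have no structure. In contrast, every column is the restriction of a function in $\mathcal F$, because $\mathcal F$ is convex. Our strategy is to compute weights that interpolate the columns and then apply them along the rows.

In the interpolation step, identify $\phi\in\mathcal F$ with $(\phi(\theta_i))_{i\le N}$, and write $\langle a,b\rangle_\mu=\sum_i\mu_ia_ib_i$. For each $j$, let

$$k^j=\operatorname*{argmin}_{k\in\mathbb R^N}\Big\{\|k\|_\mu^2:\ |\phi(\theta_j)-\langle k,\phi\rangle_\mu|\le\varepsilon\ \text{ for all }\phi\in\mathcal F\Big\}. \tag{4}$$

The constraint set is closed and convex, and it contains the $j$th coordinate vector divided by $\mu_j$. Hence $k^j$ is well defined. Put $\lambda_j=\|k^j\|_\mu^2$. Set $K_{ij}=k^j_i$ if $\lambda_j\le T$, and $K_{ij}=0$ otherwise.

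In the estimation step, we draw $J\sim\mu$, play a policy drawn from $p^J$, and form

$$Z_i=A_{ii}+\sum_{j}K_{ij}\big\{\mathbb 1(J=j)\,Y-\mu_jA_{ij}\big\}. \tag{5}$$

The first term is model $i$'s assessment of its own recommendation. The sum compares its assessments of all recommendations with the observed loss. For the true model, each term in braces is centered, whatever the disturbances are. For a false model, $Z_i$ can be badly biased, but (4) will control these biases in the $\mu$-average.

To handle large values, let $\sigma_i=1+2(\sum_j\mu_jK_{ij}^2)^{1/2}$ and

$$\widetilde Z_i=\begin{cases}\operatorname{clip}_{[-1/\eta,\,1/\eta]}(Z_i)-\eta\sigma_i^2&\text{if }\eta\sigma_i\le1,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{6}$$

> **Algorithm 1** (ReplayExp)
>
> Fix $\varepsilon\in(0,1]$. Set $\eta=\sqrt{\log(eN)/(400\,S(\varepsilon)\,T\log T)}$, and let $\mu$ be uniform. For $t=1,\dots,T$:
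>
> 1. Obtain $p^1,\dots,p^N$ from the base learners, and compute $K$ from (4).
> 2. Draw $J\sim\mu$ and $\pi^t\sim p^J$. Play $\pi^t$, and observe $Y_t$ and $L_t$.
> 3. Compute $\widetilde Z_1,\dots,\widetilde Z_N$ from (5) and (6).
> 4. Update $\mu_i\leftarrow\mu_i\exp(-\eta\widetilde Z_i)$ for all $i$, and normalize.
> 5. Pass $L_t(\theta_i,\cdot)$ to base learner $i$, for all $i$.

A round requires $N$ base learner updates, $N$ convex programs and $N^2$ entries of $A$. For (1) we have $N=O(T^q)$, so we do not claim computational efficiency when $q$ is large.

## 4 Regret Analysis

We first state the result for control. Its proof is in Appendix B.

**Theorem 1.** *For model (1), with suitable $\mathcal F$ and $\varepsilon$, ReplayExp satisfies*

$$\mathbb E R(T)\le R_0+C\log T\times\begin{cases}T^{(s+q)/(2s+q)}&\text{under (S}_s),\\[2pt] \sqrt T\,(\log T)^{q/2}&\text{under (S}_\omega).\end{cases}$$

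*Here $C$ depends only on $B,H,q,d_x,d_u$ and $s$.*

*Conversely, for all large $T$, there are problems with $H=d_x=1$, $d_u=q$, additive disturbances and $|\Pi|\le T$ on which every algorithm has worst-case expected regret at least $cT^{(s+q)/(2s+q)}$ under (S$_s$), and at least $c\sqrt T(\log T)^{q/2}$ under (S$_\omega$). Here $c>0$ depends only on $q$ and $s$.*

For every $s\ge2$, the exponent is smaller than the exponent $(q+1)/(q+2)$ of the grid strategy. The number of policies enters only through $R_0$.

Theorem 1 follows from the next result, which holds for all replay problems.

**Theorem 2.** *If $N$ and $S(\varepsilon)$ are finite, then ReplayExp satisfies*

$$\mathbb E R(T)\le R_0+2\varepsilon T+45\sqrt{S(\varepsilon)\,T\log T\,\log(eN)}.$$

The star number is also necessary, as we show in Appendix C.

**Theorem 3.** *For every $\mathcal F$, every $\varepsilon\in(0,1]$ and every integer $32\le n\le S(\varepsilon)$, there is a replay problem with $n$ policies and $R_0=0$ on which every algorithm has worst-case expected regret at least $\frac1{16}\min\{\varepsilon T,\sqrt{nT}\}$.*

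To compare the two bounds, let $\varepsilon_T=\inf\{\varepsilon\in(0,1]:S(\varepsilon)\le T\varepsilon^2\}$, with $\varepsilon_T=1$ if this set is empty. Whenever $T\varepsilon_T^2>32$, the minimax additional regret lies between $T\varepsilon_T/16$ and $47\,T\varepsilon_T\sqrt{\log T\log(eN)}$.

The proof of Theorem 2 rests on two lemmas. Write $S=S(\varepsilon)$. The first lemma shows that the interpolation weights are small on average.

**Lemma 4.** *For every positive probability vector $\mu$ and every $\lambda>0$, we have $\mu\{j:\lambda_j>\lambda\}\le4S/\lambda$. Consequently,*

$$\sum_i\mu_i\sigma_i^2\le40\,S\log T. \tag{7}$$

*Proof.* Suppose that $\lambda_j>\lambda$. Then no $k$ with $\|k\|_\mu\le\sqrt\lambda$ satisfies the constraint in (4). By the symmetry of $\mathcal F$,

$$\varepsilon<\min_{\|k\|_\mu\le\sqrt\lambda}\ \sup_{\phi\in\mathcal F}\{\phi(\theta_j)-\langle k,\phi\rangle_\mu\}=\sup_{\phi\in\mathcal F}\{\phi(\theta_j)-\sqrt\lambda\|\phi\|_\mu\}.$$

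The equality is the minimax theorem. It applies because the objective is affine in each argument, both sets are convex subsets of $\mathbb R^N$, and the ball is compact. Scaling down a function for which the last expression exceeds $\varepsilon$, we obtain $\phi_j\in\mathcal F$ with

$$\phi_j(\theta_j)=\varepsilon,\qquad\|\phi_j\|_\mu^2\le\varepsilon^2/\lambda.$$

Let $U=\{j:\lambda_j>\lambda\}$, and suppose that $\mu(U)>4S/\lambda$. Draw $j_1,\dots,j_{2S+1}$ independently from $\mu$ conditioned on $U$. For each $a$,

$$\mathbb E\sum_{b\ne a}\phi_{j_a}(\theta_{j_b})^2\le\frac{2S\varepsilon^2}{\lambda\,\mu(U)}\le\frac{\varepsilon^2}2.$$

By Markov's inequality, this sum is at most $\varepsilon^2$ with probability at least $1/2$. Thus, in some outcome, at least $S+1$ indices $a$ have this property. They form an $\varepsilon$-star of size greater than $S$, a contradiction.

For (7), integrating the tail bound gives

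$$\sum_{i,j}\mu_i\mu_jK_{ij}^2\le\sum_j\mu_j\min(\lambda_j,T)\le1+4S\log T.$$

Hence $\sum_i\mu_i\sigma_i^2\le2+8(1+4S\log T)\le40S\log T$. ∎

The second lemma gives the properties of the estimator. Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Under this conditioning, $\mu$, $K$, $\sigma$ and all $p^j$ are fixed, but $A$ is random.

**Lemma 5.** *In every round:*

(a) $\sum_i\mu_i\mathbb E_tZ_i\ge\mathbb E_tY-2\varepsilon-4S/T$;

(b) $\mathbb E_tZ_{i^*}\le\ell(p^{i^*})+\sigma_{i^*}/T$;

(c) $\mathbb E_tZ_i^2\le\sigma_i^2$ *for all $i$.*

*Proof.* Exchanging the order of summation in (5) gives

$$\sum_i\mu_iZ_i=\sum_j\mu_j\big\{A_{jj}-\langle K_{\cdot j},A_{\cdot j}\rangle_\mu\big\}+\langle K_{\cdot J},1\rangle_\mu Y.$$

For every realization, the column $A_{\cdot j}$ belongs to $\mathcal F$. If $\lambda_j\le T$, the term in braces is therefore at least $-\varepsilon$ by (4). Otherwise it equals $A_{jj}\ge0$.

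Since $1\in\mathcal F$, the last term is at least $Y-\varepsilon$ if $\lambda_J\le T$. Otherwise it is zero. Thus

$$\sum_i\mu_iZ_i\ge Y-2\varepsilon-\mathbb 1(\lambda_J>T),$$

and Lemma 4 gives (a).

For (b), the choice of $i^*$ gives $|A_{i^*j}-\ell(p^j)|\le1/T$ for every $j$ and every realization. Also, $\mathbb E_t[\mathbb 1(J=j)Y]=\mu_j\ell(p^j)$. Therefore

$$\mathbb E_tZ_{i^*}\le\ell(p^{i^*})+\frac1T\Big(1+\sum_j\mu_j|K_{i^*j}|\Big)\le\ell(p^{i^*})+\frac{\sigma_{i^*}}T.$$

For (c), note that $|Z_i|\le1+|K_{iJ}|+\sum_j\mu_j|K_{ij}|$. Each of the last two terms has conditional $L^2$ norm at most $(\sum_j\mu_jK_{ij}^2)^{1/2}$. ∎

**Proof of Theorem 2.** We may assume that $S\le T$, since otherwise the bound exceeds $T$. We first show that, for every $i$,

$$\mathbb E_t\widetilde Z_i\ge\mathbb E_tZ_i-2\eta\sigma_i^2,\qquad\mathbb E_t\widetilde Z_i^2\le4\sigma_i^2,\qquad\eta\widetilde Z_i\ge-2, \tag{8}$$

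and that

$$\mathbb E_t\widetilde Z_{i^*}\le\ell(p^{i^*})+\frac1{\eta T}. \tag{9}$$

Suppose that $\eta\sigma_i\le1$. Clipping changes $Z_i$ by at most $\eta Z_i^2$, so by Lemma 5(c) it changes the mean by at most $\eta\sigma_i^2$. Hence

$$\mathbb E_tZ_i-2\eta\sigma_i^2\le\mathbb E_t\widetilde Z_i\le\mathbb E_tZ_i.$$

The $L^2$ norm of $\widetilde Z_i$ is at most $\sigma_i+\eta\sigma_i^2\le2\sigma_i$, and $\eta\widetilde Z_i\ge-1-\eta^2\sigma_i^2\ge-2$. This proves (8). If $i=i^*$, Lemma 5(b) gives (9).

Suppose instead that $\eta\sigma_i>1$. Then $\widetilde Z_i=0$ and $\mathbb E_tZ_i\le\sigma_i\le\eta\sigma_i^2$, which gives (8). If $i=i^*$, then (9) holds because losses are nonnegative.

We now restore the round index. Let $W_t=\sum_i\exp(-\eta\sum_{\tau<t}\widetilde Z_{\tau,i})$. Since $e^{-z}\le1-z+2z^2$ for $z\ge-2$,

$$\log\frac{W_{t+1}}{W_t}\le-\eta\sum_i\mu_{t,i}\widetilde Z_{t,i}+2\eta^2\sum_i\mu_{t,i}\widetilde Z_{t,i}^2.$$

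Sum over $t$, and use $W_1=N$ and $W_{T+1}\ge\exp(-\eta\sum_t\widetilde Z_{t,i^*})$. This gives

$$\sum_{t,i}\mu_{t,i}\widetilde Z_{t,i}-\sum_t\widetilde Z_{t,i^*}\le\frac{\log N}\eta+2\eta\sum_{t,i}\mu_{t,i}\widetilde Z_{t,i}^2.$$

Taking expectations and applying Lemma 5(a) and (7)–(9), we obtain

$$\mathbb E\sum_t\big\{\ell_t(\pi^t)-\ell_t(p_t^{i^*})\big\}\le2\varepsilon T+4S+\frac{\log(eN)}\eta+400\,\eta ST\log T.$$

With our choice of $\eta$, the last two terms sum to $40\sqrt{ST\log T\log(eN)}$.

Finally, $L_t(\theta_{i^*},\cdot)$ is uniformly within $1/T$ of $\ell_t$. By (3), every realization therefore satisfies

$$\sum_t\ell_t(p_t^{i^*})-\inf_\pi\sum_t\ell_t(\pi)\le R_0+2.$$

Adding the two bounds and using $4S+2\le5\sqrt{ST}$ completes the proof. ∎

**Remark 1.** The benchmark enters only in the last step. Any other guarantee of the base learners that holds for all sequences, such as regret against changing policies, transfers with the same additive term.

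**Remark 2.** The factor $\log(eN)$ cannot be dropped for general classes. Affine functions of $q$ variables have $S(\varepsilon)\le8(q+1)$ by Lemma 6, whereas stochastic linear bandits have regret $\Omega(q\sqrt T)$ (Dani et al., 2008).

## 5 Examples

**An approximate model.** Polynomial dependence on $q$ is possible when the parameter is roughly known. Let $\Theta$ be a Euclidean ball of radius $r$. Suppose that every $L_t(\cdot,\pi)$ has gradient norm and Hessian operator norm at most $G$, and let $\mathcal F$ consist of all functions into $[-1,1]$ with these bounds.

Each member of $\mathcal F$ is within $Gr^2/2$ of an affine function. For $\varepsilon=2Gr^2\sqrt{q+1}\le1$, Lemma 6 gives $S(\varepsilon)\le8(q+1)$. We can also take $N\le(1+2GrT)^q$. Theorem 2 then yields

$$\mathbb E R(T)\le R_0+O\big(G\sqrt q\,r^2T+q\sqrt T\log(T+GrT)\big),$$

and this bound is trivial if $\varepsilon>1$. Thus accuracy $r=T^{-1/4}$ suffices for additional regret $\widetilde O((q+G\sqrt q)\sqrt T)$.

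**A single trajectory.** Suppose that (1) runs for $T$ steps without resets. The disturbances and the stage costs $c_t(x,u)\in[0,1]$ are fixed in advance, and $\Pi$ is a finite set of stationary policies. Assume the following:

- (S$_\omega$) holds for replays of every length;
- for some $\rho<1$, every map $x\mapsto f(\theta,x,\pi(x),w)$ is a $\rho$-contraction in the Euclidean norm;
- every map $x\mapsto c_t(x,\pi(x))$ is $B$-Lipschitz;
- the true state has norm at most $B$ under any switching among policies.

Appendix D shows that ReplayExp, run on blocks of steps, has expected regret

$$O\Big(T^{2/3}\{\log|\Pi|+(\log T)^{q+2}\}^{1/3}\Big) \tag{10}$$

against the best policy run from the first step. This extends the exponent $2/3$ of Hazan et al. (2020) to analytic contractive systems with nonconvex costs. We do not prove a lower bound for this example.

**Performative prediction.** Take $H=1$. Let $u$ be a deployed predictor, $w$ an individual's original data, and $x_2$ the data after the individual responds to $u$. Jagadeesan et al. (2022) obtained $\widetilde O(\sqrt T)$ regret for location families with a fixed population distribution.

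Theorem 1 gives $R_0+O(\sqrt T(\log T)^{q/2+1})$ for adversarially chosen individuals, whenever the invertible response and the loss satisfy (S$_\omega$). This includes bounded, uniformly invertible location-scale families with analytic losses. When $H=1$, the replayed input does not depend on $\theta$. The proof then uses no regularity in $u$, and its constant does not depend on $d_u$.

## 6 Concluding Remarks

We have determined, up to one logarithmic factor, the cost of not knowing a smooth or analytic system in episodic control with adversarial disturbances. In the worst case, it is the regret of a one-step stochastic bandit problem on the parameter space.

The lower bounds concern whole smoothness classes, so particular systems may allow better dependence on $q$. Attaining the upper bounds without running a learner at every net point remains open.

## Supplementary Material

Appendix A contains two auxiliary lemmas. Appendices B and C prove Theorems 1 and 3, and Appendix D proves (10).

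### A Auxiliary Lemmas

**Lemma 6.** *Suppose that $\Theta$ is partitioned into $M$ cells. Suppose that each cell has a linear space of functions, of dimension at most $D$, that approximates every $\phi\in\mathcal F$ uniformly on the cell to within $\delta\le\varepsilon/(4\sqrt D)$. Then $S(\varepsilon)\le8DM$.*

*Proof.* Consider the $n$ points of an $\varepsilon$-star that lie in one cell, and let $\Phi_{ij}=\phi_i(\vartheta_j)$. Then $\operatorname{tr}\Phi=n\varepsilon$ and $\|\Phi\|_F\le\varepsilon\sqrt{2n}$.

Approximating each row gives a matrix $\Psi$ of rank at most $D$ whose entries are within $\delta$ of those of $\Phi$. Hence

$$n(\varepsilon-\delta)\le\operatorname{tr}\Psi\le\sqrt D\,\|\Psi\|_F\le\sqrt D\,(\varepsilon\sqrt{2n}+n\delta).$$

Since $\delta(1+\sqrt D)\le\varepsilon/2$, we get $n/2\le\sqrt{2nD}$, that is, $n\le8D$. Summing over the cells proves the claim. ∎

**Lemma 7.** *Consider $n\ge32$ stochastic environments and a reference environment. In each round, the law of the observation depends only on the environment and the current action $u$. Suppose that the Kullback–Leibler divergence from the reference law to the law in environment $j$ is at most $m_j(u)^2$, where*

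$$|m_j(u)|\le a,\qquad\sum_jm_j(u)^2\le2a^2,\qquad0<a\le\tfrac14\sqrt{n/T}.$$

*Then, for every algorithm, some $j$ satisfies $\mathbb E_j\sum_t\{a-m_j(u_t)\}\ge aT/2$.*

*Proof.* Let $U_j=\sum_t|m_j(u_t)|/(aT)\in[0,1]$. By the Cauchy–Schwarz inequality, $n^{-1}\sum_jU_j\le\sqrt{2/n}\le1/4$.

Let $P_0$ and $P_j$ be the laws of the whole interaction in the reference environment and in environment $j$. The chain rule gives

$$\frac1n\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{2Ta^2}n\le\frac18.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_j$ is at most $1/4$. Hence $n^{-1}\sum_j\mathbb E_jU_j\le1/2$, which proves the claim. ∎

### B Proof of Theorem 1

Below, $C$ denotes constants that depend only on the quantities listed in the theorem. In both upper bounds we take $Y_t=\ell_t(\pi^t)$.

**Upper bound under (S$_s$).** The chain rule applied to (2) bounds all partial derivatives of $L_t(\cdot,\pi)$ of orders $1,\dots,s$ by a constant $B'$. Let $\mathcal F$ be the set of $C^s$ functions $\Theta\to[-1,1]$ with this bound. It is convex and symmetric and contains $1$. Its members are uniformly Lipschitz, so $N\le CT^q$.

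Divide $\Theta$ into $k^q$ equal cubes. On each cube, the Taylor polynomial of degree $s-1$ has error at most $Ck^{-s}$ and lies in a space of dimension at most $s^q$. With $k=\lceil C\varepsilon^{-1/s}\rceil$, Lemma 6 gives $S(\varepsilon)\le C\varepsilon^{-q/s}$. Apply Theorem 2 with $\varepsilon=T^{-s/(2s+q)}$.

**Upper bound under (S$_\omega$).** Perturb a reachable point by a complex vector $\zeta$ with $\|\zeta\|_\infty<1/B$. By the Schwarz lemma, each coordinate of the corresponding map changes by at most $B^2\|\zeta\|_\infty$.

A replay composes at most $3H+1$ such maps. Hence there is a constant $r>0$ such that, around every $\theta_0\in\Theta$, the function $L_t(\cdot,\pi)$ extends holomorphically to the polydisc of radius $r$ with modulus at most $2$.

Let $\mathcal F$ be the set of functions $\Theta\to[-1,1]$ with this property. It is convex and symmetric and contains $1$. By Cauchy's estimate its members are uniformly Lipschitz, so $N\le CT^q$.

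Let $\phi\in\mathcal F$ and $\|\zeta\|_\infty\le r/2$. The function $z\mapsto\phi(\theta_0+z\zeta)$ is bounded by $2$ on $|z|<2$, so its $l$th Taylor coefficient has modulus at most $2^{1-l}$. The Taylor polynomial of $\phi$ of degree less than $n$ therefore has error at most $2^{2-n}$ at $\theta_0+\zeta$. It lies in a space of dimension at most $n^q$.

Partition $\Theta$ into a constant number of cubes of side at most $r/2$. Take $n=\lceil C\log(e/\varepsilon)\rceil$, so that $2^{2-n}\le\varepsilon/(4n^{q/2})$. Lemma 6 gives $S(\varepsilon)\le C\{\log(e/\varepsilon)\}^q$. Apply Theorem 2 with $\varepsilon=T^{-1/2}$.

**Lower bounds.** Let $x_1=0$ and

$$x_2=F(u_1-\theta^*)+w_1,\qquad c_t=(1-\sin x_2)/2,$$

where the disturbances are independent standard normal variables. Let $\vartheta_1,\dots,\vartheta_n$ be the $n=k^q$ points of $\{1/k,\dots,1\}^q$. They serve both as the candidate parameters and as the constant policies in $\Pi$. The learner may use any input in $\mathbb R^q$.

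Put $m_j(u)=F(u-\vartheta_j)$. In both cases below, we choose $F$ and $a\le\min\{1,\frac14\sqrt{n/T}\}$ so that

$$F(0)=a,\qquad\sum_jm_j(u)^2\le a^2\quad\text{for all }u. \tag{11}$$

Take $F=0$ as the reference environment, so that the divergence in one round is $m_j(u)^2/2$. Under $\theta^*=\vartheta_j$, the expected excess cost of the input $u$ over the policy $\vartheta_j$ is

$$\tfrac12e^{-1/2}\{\sin a-\sin m_j(u)\}\ge\tfrac12e^{-1/2}\cos(1)\{a-m_j(u)\}\ge\{a-m_j(u)\}/7.$$

Once $n\ge32$, Lemma 7 gives expected regret at least $aT/14$ for some $j$.

For (S$_s$), fix a smooth function $\psi:\mathbb R^q\to[0,1]$ that is supported in $(-\frac12,\frac12)^q$ and has $\psi(0)=1$. Let

$$k=\lceil T^{1/(2s+q)}\rceil,\qquad a=c_0k^{-s},\qquad F(z)=a\,\psi(kz).$$

Choose $c_0\le1/4$ small enough that all derivatives of $F$ up to order $s$ are bounded by $1$. Then (S$_s$) holds and $a\le\frac14\sqrt{n/T}$. The functions $m_j$ have disjoint supports, which gives (11). The bound $aT/14$ has order $T^{(s+q)/(2s+q)}$.

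For (S$_\omega$), write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$, where $\pi$ now denotes the usual constant. Let

$$k=\Big\lfloor\frac{\log T}{4\pi q}\Big\rfloor,\qquad a=\frac14\sqrt{k^q/T},\qquad F(z)=a\prod_{i=1}^q\operatorname{sinc}(kz_i).$$

The identity $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(x-l)=1$ gives (11). We also have $|\operatorname{sinc}z|\le e^{\pi|\operatorname{Im}z|}$. On the strip $\max_i|\operatorname{Im}z_i|\le1$, it follows that $|F|\le aT^{1/4}\le1/2$ for large $T$. Hence (S$_\omega$) holds for every $B\ge2$. The bound $aT/14$ has order $\sqrt T(\log T)^{q/2}$. ∎

### C Proof of Theorem 3

Let $a=\frac14\min\{\varepsilon,\sqrt{n/T}\}$, and scale an $\varepsilon$-star of size $n$ down to an $a$-star $(\vartheta_i,\phi_i)_{i\le n}$. Take $\Pi=\{1,\dots,n\}$ and

$$L_t(\theta,i)=\{1-\phi_i(\theta)\}/2\qquad\text{for all }t.$$

These functions belong to $\mathcal F$ and reveal nothing about $\theta^*$. The base learner for $\theta$ always plays a minimizer of $L_t(\theta,\cdot)$, so $R_0=0$. Let $Y_t$ be Bernoulli with mean $L_t(\theta^*,\pi^t)$.

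Apply Lemma 7 with $m_j(i)=\phi_i(\vartheta_j)$ and with fair coins as the reference environment. The divergence in one round is $-\frac12\log(1-m_j(i)^2)\le m_j(i)^2$, and the remaining conditions follow from Definition 2. Under $\theta^*=\vartheta_j$, the regret is $\frac12\sum_t\{a-m_j(\pi^t)\}$. For some $j$, its expectation is therefore at least $aT/4$. ∎

### D Regret bound for a single trajectory

Divide time into blocks of $n$ steps. Treat each block as an episode whose loss is the average stage cost. Its initial state is determined by the earlier blocks, which Definition 1 permits.

We first show that the radius $r$ in Appendix B can be chosen independently of $n$. Fix $\theta_0\in\Theta$. Let $e_h$ be the Euclidean norm of the change in $\hat x_h$ when $\theta_0$ is replaced by a complex point $\theta_0+\zeta$.

One replay step is holomorphic in $(\theta,\hat x_h)$, with bounded oscillation, on a polydisc of fixed radius. Its Jacobian in $\hat x_h$ at the real center has norm at most $\rho$. Cauchy's estimates therefore give a constant $C\ge1$ such that

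$$e_{h+1}\le\rho e_h+C(e_h^2+\|\zeta\|)\qquad\text{whenever }e_h,\|\zeta\|\le1/C.$$

Since $e_1=0$, induction gives $e_h\le2C\|\zeta\|/(1-\rho)$ for all $h$, provided that $\|\zeta\|\le(1-\rho)^2/(4C^2)$. The average cost thus extends, with modulus at most $2$, to a polydisc whose radius does not depend on $n$.

Let $\Lambda=\log|\Pi|+(\log T)^{q+2}$, and use exponential weights as the base learner. By the argument of Appendix B, the episodic regret is $O(\sqrt{\Lambda T/n})$. In units of total stage cost, this is $O(\sqrt{\Lambda nT})$.

The episodic benchmark starts each block at the learner's state, whereas the benchmark in (10) continues from its own state. These states are at most $2B$ apart. By contraction, the two benchmark costs differ by at most $2B^2/(1-\rho)$ per block. Including the last incomplete block, the expected regret is

$$O\big(\sqrt{\Lambda nT}+T/n+n\big).$$

Choosing $n=\lceil(T/\Lambda)^{1/3}\rceil$ proves (10) when $\Lambda\le T$. For $\Lambda>T$, the bound is trivial. ∎
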